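# Stable limit laws for untrimmed higher-order kernel estimators of continuous treatment effects and their infinitesimal jackknife

Claude

*Autonomous unpublished manuscript*

## Abstract

After sufficient dimension reduction, a continuous treatment effect can be estimated by averaging a kernel regression over the sample. Higher-order kernels take negative values, so the denominator of this regression can nearly vanish where data are sparse. We determine the resulting limit law at a fixed dose. We assume additive independent errors, strict positivity, smoothness, a known index with unbounded support and a regular tail, and a compactly supported polynomial kernel with real zeros. For polynomial bandwidths that keep the smoothing bias within the usual standard error, the estimation error is asymptotically the sum of independent normal and Cauchy terms. The infinitesimal jackknife variance contains a positive 1/4-stable term, and its bias estimate has a symmetric 1/3-stable limit. This gives necessary and sufficient conditions for asymptotic normality and for consistency of the variance estimate. The second condition is strictly stronger. A residual bootstrap with the design held fixed remains valid in all these regimes.

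**Keywords:** Cauchy distribution; Dose-response; Higher-order kernel; Infinitesimal jackknife; Trimming

## 1. Introduction

In observational studies with a continuous treatment, the mean potential outcome at a given dose is usually identified as a regression function averaged over the covariates. Huang and Chan [7] first reduce the covariates to a linear index and then average a Nadaraya–Watson estimator over all observed index values. They let the order of the kernel grow with the dimension of the index, and they estimate variance and bias by the infinitesimal jackknife of Jaeckel [8].

Their estimator is untrimmed, and a kernel of order four or more changes sign. If the index is unbounded, as it is for Gaussian covariates, some kernel windows contain only a few observations, whose weights may almost cancel. We ask what the distribution of the estimator then is, and what the infinitesimal jackknife measures.

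In the literature, small denominators are usually excluded. Robinson [14] trims them, and Newey [13] uses a fixed trimming function for partial means. The small-bandwidth theory of Cattaneo and Jansson [5] allows imprecise first-stage estimates but retains normal limits. Recent debiased dose-response estimators [4, 6, 16] replace the plug-in estimator and do not describe its law. Seifert and Gasser [15] showed that sparse windows can give local polynomial estimators infinite variance. Slow rates and stable limits are known for inverse probability weighting under limited overlap [10, 12]. To our knowledge, no limit theorem covers the near cancellation of signed kernel weights in a partial mean, which occurs even in a randomized experiment.

In this work, we obtain such a theorem for additive errors and standard polynomial kernels, under the tail, smoothness and bandwidth conditions of Section 2.1. Let $M$ be the expected number of sample points whose kernel window has expected occupancy at most one. Near cancellation contributes terms of orders

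$$M/n,\qquad M^2/n,\qquad M^3/n$$

to the estimator, to its infinitesimal jackknife standard error, and to its estimated bias. We find their joint limit. In particular, there is a range of bandwidths in which the estimator is asymptotically normal and the delete-one jackknife is consistent, while the infinitesimal jackknife overstates the variance by a power of $n$.

Section 2 states the results, Section 3 applies them to Gaussian and Student indices, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Main results

### 2.1. Model and estimator

Let $(Y_i,T_i,X_i)$, $i\le n$, be a random sample, and fix a dose $t$. Let $B_0$ be a basis of the joint central subspace of [7], and put $U=B_0^\top X\in\mathbb R^d$, $d\ge1$. Then $T$ is independent of $X$ given $U$. Under ignorability the treatment effect function is

$$\mu(t)=E\,m(t,U),\qquad m(t,u)=E(Y\mid T=t,U=u).$$

We treat $B_0$ as known until Section 3. Write $f$ for the density of $U$ and $f_T(\cdot\mid u)$ for that of $T$ given $U=u$.

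**Assumption 1 (Additive errors).** $Y=m(T,U)+\varepsilon$, where $\varepsilon$ is independent of $(T,X)$. It has a continuous distribution, mean zero, variance $\sigma^2$, and finite moments of all orders.

**Assumption 2 (Regular tail).** The density $f$ is positive and bounded on $\mathbb R^d$. The function $G(y)=\Pr\{f(U)f_T(t\mid U)\le y\}$ is regularly varying at zero with index $\alpha\in(0,1]$.

We also impose the following conditions.

**C1.** The kernel $K$ integrates to one, has order $r\ge4$, and vanishes outside $[-1,1]$. On $[-1,1]$ it is an even polynomial with only real zeros, with $K(0)>0$ and $K(1)=0$.

**C2.** For doses in a neighborhood of $t$ and all $u$, $f_T$ is bounded above and away from zero. There, $m$, $f_T$ and $\log f$ have continuous partial derivatives of orders $0,\dots,r+1$, bounded by $C\{1+|\log f(u)|\}^C$.

**C3.** For some $c>0$, the bandwidths satisfy $h_1,h_2\le n^{-c}$ and $nh_1h_2^d\ge n^c$. Also $nh_1^{2r+1}=O(1)$ and $nh_1h_2^{2r}\to0$.

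An example for C1 is $K(z)=\frac{15}{32}(1-z^2)(3-7z^2)$. Unlike [7], we do not require $nh_1h_2^{2d}\to\infty$.

Let $I=\{i:|T_i-t|\le h_1\}$. The *window* at $u$ consists of the units $i\in I$ with $\|U_i-u\|_\infty\le h_2$. Put

$$w(z)=\prod_{l=0}^dK(z^l),\qquad w_i(u)=w\Big(\frac{T_i-t}{h_1},\frac{U_i-u}{h_2}\Big).$$

Let $\ell(u)\in\mathbb R^n$ have entries $w_i(u)/\sum_jw_j(u)$. If the window is empty, let $\ell(u)$ put weight one on the unit of $I$ whose index is nearest to $u$. This rule makes empty windows negligible (Lemma 4), so they cause none of the effects below.

Write $\ell_k=\ell(U_k)$, with entries $\ell_{ik}$. The estimator of [7] is

$$\hat\mu(t)=\frac1n\sum_k\hat m_k,\qquad \hat m_k=\sum_i\ell_{ik}Y_i .$$

Differentiating once and twice in the observation weights gives the infinitesimal jackknife estimates

$$\widehat{\rm var}=\frac1{n^2}\sum_i\hat D_i^2,\qquad \hat D_i=\hat m_i-\hat\mu(t)+\sum_k\ell_{ik}(Y_i-\hat m_k),\tag{1}$$

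$$\widehat{\rm bias}=\frac{c_n}{n}\sum_k\Big\{\ell_{kk}(Y_k-\hat m_k)-\sum_i\ell_{ik}^2(Y_i-\hat m_k)\Big\}.\tag{2}$$

Here $c_n\to(2r+1)/(2r)$ is the generalized jackknife factor of [7]. The last residual in (2) is printed with a square in [7]; we use the first power, which is what differentiation gives.

### 2.2. The joint limit law

The usual variance and bias constant are

$$s_n^2=\frac{\sigma^2\int K^2}{nh_1}E\frac1{f_T(t\mid U)},\qquad 
\mathcal B(t)=\frac{\int z^rK(z)\,dz}{r!}\,E\Big[\frac{\partial_t^r(mf_T)-m\,\partial_t^rf_T}{f_T}(t,U)\Big].$$

To first order, the expected occupancy of the window at $u$ is

$$\lambda(u)=\nu f(u)f_T(t\mid u),\qquad \nu=2^{d+1}nh_1h_2^d .$$

Define

$$M=n\Pr\{\lambda(U)\le1\}=nG(1/\nu).$$

Let $g$ be the density of $w(\zeta)$ for $\zeta$ uniform on $[-1,1]^{d+1}$. For $N\ge2$, define a measure $\Lambda_N$ on $\mathbb R$ by

$$\int\psi\,d\Lambda_N=\int_{\mathbb R^{N-1}}E\,\psi\Big(\frac{\sum_j\varepsilon_jw_j}{\|\mathbf w\|}\Big)\,\|\mathbf w\|\prod_{j=1}^Ng(w_j)\,dw_2\cdots dw_N .$$

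Here $\mathbf w=(w_1,\dots,w_N)$ with $w_1=-(w_2+\dots+w_N)$, and $\|\cdot\|$ is the Euclidean norm. This is a formula of Kac–Rice type for $N$ weights that cancel exactly. Put

$$\Lambda=\sum_{N\ge2}\frac{\alpha\,\Gamma(N+\alpha)}{N!}\Lambda_N .$$

Coefficients of this form also arise in the occupancy theory of Karlin [9]. By Lemma 1, $\Lambda$ is finite and nonzero. It has a finite second moment and no atom at zero.

Let $(x_j,v_j)$ be the points of a Poisson process on $\mathbb R^2$ with intensity $dx\,\Lambda(dv)$, and set

$$\xi_1=\lim_{A\to\infty}\sum_{|x_j|\le A}\frac{v_j}{x_j},\qquad \xi_2=\sum_j\frac{v_j^2}{x_j^4},\qquad \xi_3=\sum_j\frac{v_j}{x_j^3}.$$

Series of this kind are classical [11]; see also [1] for the Cauchy case. With $\kappa_a=\int|v|^a\Lambda(dv)$, Campbell's formula gives, for $\theta>0$,

$$Ee^{i\theta\xi_1}=e^{-\pi\kappa_1\theta},\qquad Ee^{-\theta\xi_2}=e^{-2\Gamma(3/4)\kappa_{1/2}\theta^{1/4}},\qquad Ee^{i\theta\xi_3}=e^{-\sqrt3\,\Gamma(2/3)\kappa_{1/3}\theta^{1/3}}.$$

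Thus $\xi_1$ is Cauchy, $\xi_2$ is positive 1/4-stable, and $\xi_3$ is symmetric 1/3-stable.

**Theorem 1.** *Suppose that Assumptions 1–2 and Conditions C1–C3 hold. Then*

$$\begin{aligned}
\hat\mu(t)-\mu(t)-h_1^r\mathcal B(t)&=s_nZ_n+(M/n)\,\xi_{1n},\\
\widehat{\rm var}&=s_n^2\{1+o_p(1)\}+(M^2/n)^2\,\xi_{2n},\\
\widehat{\rm bias}&=c_n(M^3/n)\,\xi_{3n},
\end{aligned}$$

*where $(Z_n,\xi_{1n},\xi_{2n},\xi_{3n})\rightsquigarrow(Z,\xi_1,\xi_2,\xi_3)$, and $Z$ is standard normal and independent of $(\xi_1,\xi_2,\xi_3)$.*

### 2.3. Bandwidths and kernel order

**Corollary 1.** *Under the conditions of Theorem 1:*

*(a) $\{\hat\mu(t)-\mu(t)-h_1^r\mathcal B(t)\}/s_n\rightsquigarrow Z$ if and only if $M/(ns_n)\to0$. If $M/(ns_n)\to a\in(0,\infty)$, the limit is $Z+a\xi_1$. If $M/(ns_n)\to\infty$, then $(n/M)\{\hat\mu(t)-\mu(t)\}\rightsquigarrow\xi_1$.*

*(b) $\widehat{\rm var}/s_n^2\to1$ in probability if and only if $M^2/(ns_n)\to0$. If $M^2/(ns_n)\to\infty$, then $\{\hat\mu(t)-\mu(t)\}/\widehat{\rm var}^{1/2}\to0$ in probability.*

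*(c) $\Pr(\widehat{\rm bias}>0)\to1/2$, whatever the value of $\mathcal B(t)$.*

**Corollary 2.** *Suppose that Assumptions 1–2 and C1–C2 hold and that $h_1\asymp n^{-1/(2r+1)}$.*

*(a) If $\alpha(2r-d)>r$, some $h_2$ satisfying C3 makes $\hat\mu(t)$ asymptotically normal at the rate $n^{-r/(2r+1)}$.*

*(b) If $\alpha(2r-d)<r$, every $h_2$ satisfying C3 gives a Cauchy limit at a polynomially slower rate.*

**Remark 1.** For $\alpha=1$ the threshold in Corollary 2 is $r=d$, about twice the order $(d-1)/2$ given in [7, Section 2.3]. For $\alpha\le1/2$, no kernel order meets it.

### 2.4. Valid inference

Let $W=n^{-1}\sum_k\ell_k$, so that $\hat\mu(t)=\sum_iW_iY_i$.

**Theorem 2.** *Suppose that the conditions of Theorem 1 hold.*

*(a) If $M/(ns_n)=O(n^{-c})$ for some $c>0$, the delete-one jackknife variance of $\hat\mu(t)$, with bandwidths held fixed, is $s_n^2\{1+o_p(1)\}$.*

*(b) Let $\tilde\mu(t)$ use the nearest-neighbor rule also whenever $\|\ell_k\|>2$. If $M/(ns_n)\le n^{o(1)}$, then $\{\tilde\mu(t)-\mu(t)-h_1^r\mathcal B(t)\}/s_n\rightsquigarrow Z$. Moreover, (1) computed with the modified weights is $s_n^2\{1+o_p(1)\}$.*

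*(c) Let $\hat F$ be an estimated distribution with mean zero whose 2-Wasserstein distance from the law of $\varepsilon$ is $o_p(1)$. Let $\Psi^*$ be the distribution function, given the data, of $\sum_iW_i\varepsilon_i^*$ with $\varepsilon_i^*$ drawn independently from $\hat F$. Then*

$$\Psi^*\{\hat\mu(t)-\mu(t)-h_1^r\mathcal B(t)\}\rightsquigarrow{\rm Uniform}(0,1).$$

**Remark 2.** Part (c) places no condition on $M/(ns_n)$. If $nh_1^{2r+1}\to0$, it gives asymptotically exact confidence intervals for $\mu(t)$ in the normal, mixed and Cauchy regimes. Centered residuals from any regression fit that is consistent in empirical mean square provide a suitable $\hat F$.

## 3. Examples

**Proposition 1.** *Suppose that $f_T(t\mid\cdot)$ is bounded above and away from zero.*

*(a) If $U$ is nondegenerate Gaussian and $f_T(t\mid\cdot)$ is uniformly continuous, Assumption 2 holds with $\alpha=1$. Under C3, $M\asymp(\log n)^{d/2-1}/(h_1h_2^d)$.*

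*(b) If $U$ is multivariate Student with $q$ degrees of freedom and $f_T(t\mid\cdot)$ has a limit along almost every ray, Assumption 2 holds with $\alpha=q/(q+d)$.*

*(c) In case (a), suppose that $X$ is nondegenerate Gaussian. Under its other conditions, Theorem 1 remains true when $B_0$ is replaced by an estimate $\hat B=B_0+O_p(n^{-1/2})$ computed from an independent sample.*

In case (a), the conditions in Corollary 1 for asymptotic normality and for consistency of $\widehat{\rm var}$ become, respectively,

$$\frac{nh_1h_2^{2d}}{(\log n)^{d-2}}\to\infty\qquad\text{and}\qquad\frac{nh_1^3h_2^{4d}}{(\log n)^{2d-4}}\to\infty .$$

The requirement $nh_1h_2^{2d}\to\infty$ of [7] is therefore sharp for normality up to logarithms. It is not enough for the infinitesimal jackknife.

Table 1 uses $r=4$ and the rates proposed in [7], namely $h_1\asymp n^{-1/9}$ and $h_2\asymp n^{-17/(72+9d)}$. Condition C3 holds for $d\le7$, and $M=n^{(8+18d)/(72+9d)+o(1)}$.

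**Table 1.** Orders of magnitude for a Gaussian index, omitting logarithms.

| $d$ | Limit law | Estimation error | $\widehat{\rm var}^{1/2}$ | $\widehat{\rm bias}$ |
|---|---|---|---|---|
| 1 | normal | $n^{-4/9}$ | $n^{-29/81}$ | $n^{-1/27}$ |
| 2 | normal | $n^{-4/9}$ | $n^{-1/45}$ | $n^{7/15}$ |
| 3 | Cauchy | $n^{-37/99}$ | $n^{25/99}$ | $n^{29/33}$ |
| 5 | Cauchy | $n^{-19/117}$ | $n^{79/117}$ | $n^{59/39}$ |

For $d=2$, four is the smallest even order for which these rates meet the bandwidth condition of [7]. For $d=5$, it is the order recommended there in practice. For $d\le4$ that recommendation is a second-order kernel, to which our results do not apply.

## 4. Discussion

A nearly vanishing denominator enters the estimator to the first power, its first derivative to the second power, and its second derivative to the third. Deleting an observation only replaces one such denominator by another. This explains why the infinitesimal jackknife fails at bandwidths for which the delete-one jackknife works.

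The proof relies on the treatment being continuous. Only a vanishing fraction of the sample enters the regression at dose $t$, and given that fraction the remaining evaluation points are independent. Discrete treatments would need a further argument.

The results concern a fixed dose and deterministic bandwidths. They describe the integrand of the bandwidth criterion in [7], not its minimizer. We have not treated heteroscedastic errors, kernels with unbounded support, bounded indices, or a basis estimated from the same sample. Nor have we evaluated $\Lambda$ numerically, so the sample sizes at which these effects become visible remain to be studied.

## Appendix

### A.1. Notation and preliminary bounds

Positive constants $c,C$ may change between lines. We write $a\lesssim b$ if, for every $\epsilon>0$, $|a|\le n^\epsilon b$ with probability tending to one, simultaneously over the indices involved. Put $h=\max(h_1,h_2)$ and $L=\log^3n$. The *design* is the collection of all $(T_i,X_i)$.

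Regular variation and Potter's bounds [3, Theorem 1.5.6] give, for small $\epsilon>0$, large $n$ and all $y>0$,

$$\frac nM\Pr\{\lambda(U)\le y\}\to y^\alpha,\qquad \frac nM\Pr\{\lambda(U)\le y\}\le C\max(y^{\alpha-\epsilon},y^{\alpha+\epsilon}).\tag{A.1}$$

Since $\alpha\le1$, $\lambda\le Cn$ and $M/n=\nu^{-\alpha+o(1)}$, it follows that

$$n\Pr\{\lambda(U)\le2L\}\lesssim M,\qquad nE\min\{1,1/\lambda(U)\}\lesssim M,\qquad \frac1{h_1h_2^d}\lesssim M\le n^{1-c}.\tag{A.2}$$

Let $\Omega=\{u:f(u)\ge n^{-2/\alpha}\}$. Then $n\Pr(U\notin\Omega)\to0$. Consider doses within $h_1$ of $t$ and indices within $Ch_2^{1/2}$ of a point of $\Omega$. By C2, on this set the density of $(T,U)$ varies by a factor $1+O(n^{-c})$, and $m$ and its derivatives are $\lesssim1$. In particular $Y_i\lesssim1$ for $i\in I$.

Call $u\in\Omega$ *sparse* if $\lambda(u)\le L$, and *dense* otherwise. Let $\mathcal G$ be the event that every cube of side $10h_2$ meeting the sparse set contains at most $CL$ units of $I$. Polynomially many grid cubes meet $\Omega$, so Chernoff's bound shows that $\Pr(\mathcal G^c)$ decays faster than any power of $n$.

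We use the following consequence of the binomial formula. It holds for samples of size $n$ or $n-1$, uniformly over sparse $u$ and $N\le CL$.

**(P)** The window at $u$ contains $N$ units with probability $\{1+o(1)\}e^{-\lambda(u)}\lambda(u)^N/N!$. Given this, their rescaled positions have $1+o(1)$ times the joint density of $N$ independent uniform points in $[-1,1]^{d+1}$.

Let $\mathcal D$ be the set of $k$ with $U_k$ dense. Split the sparse $k$ into $\mathcal S$, with nonempty windows, and $\mathcal E$, with empty windows. Write

$$\hat m_k=m(t,U_k)+\beta_k+R_k,\qquad \beta_k=\sum_i\ell_{ik}\{m(T_i,U_i)-m(t,U_k)\},\qquad R_k=\sum_i\ell_{ik}\varepsilon_i .$$

For a nonempty window with weight vector $\mathbf w$, put

$$\varphi=\frac{\sum_jw_j}{\|\mathbf w\|},\qquad v=\frac{\sum_j\varepsilon_jw_j}{\|\mathbf w\|}.$$

For $k\in\mathcal S$, let $x_{nk}=M\varphi(U_k)$ and $v_{nk}=v(U_k)$. Then

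$$\|\ell_k\|=\frac M{|x_{nk}|},\qquad R_k=\frac{Mv_{nk}}{x_{nk}},\qquad R_k\lesssim\|\ell_k\|,\qquad\beta_k\lesssim h\|\ell_k\|.\tag{A.3}$$

### A.2. A single window

Let $\zeta_1,\dots,\zeta_N$, $N\ge2$, be independent and uniform on $[-1,1]^{d+1}$, and put $w_j=w(\zeta_j)$. Define

$$\theta_j=\log|w_j|-\log\Big|\sum_{i\ne j}w_i\Big|.$$

A dot denotes differentiation under a common shift of the coordinates $\zeta_1^1,\dots,\zeta_N^1$. For $0<\tau\le1$, call the configuration *flat* if $|\dot\theta_j|\le\tau$ for an index $j$ maximizing $|w_j|$. A window with one unit is not flat.

**Lemma 1.** *Under C1:*

*(i) $\Pr(|\varphi|\le\delta)\le C\delta e^{-cN}$ for $\delta\le1/2$. If one of the points is fixed arbitrarily, the probability is at most $CN^3\delta$.*

*(ii) If $\psi$ is bounded, continuous and zero for large $|x|$, then*

$$yE\psi(y\varphi,v)\to\iint\psi(x,v)\,dx\,\Lambda_N(dv)\qquad(y\to\infty).$$

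*Moreover, $\Lambda_N(\mathbb R)\le Ce^{-cN}$ and $\Lambda_2(\mathbb R)>0$.*

*(iii) $\Pr(\text{flat})\le CN\tau$, and $\Pr(\text{flat},|\varphi|\le\delta)\le CN^3\tau^{1/3}\delta$ for all $\delta>0$.*

*Proof.* Since the zeros $z_j$ of the polynomial are real and include 1,

$$(\log|K|)''(z)=-\sum_j(z-z_j)^{-2}\le-1/4$$

between consecutive zeros in $[-1,1]$. This has two consequences. First, $(K'/K)(\zeta_1^1)$ has a bounded density. Second, the density $g_0$ of $\log|K(\zeta_1^0)|$ satisfies

$$g_0(y)\le C\sum_j(y_j-y)^{-1/2}\mathbf 1(y<y_j),$$

where the $y_j$ are the finitely many local maxima of $\log|K|$. Hence $g_0\in L^{3/2}$, and $g_0*g_0$ is bounded by the beta integral. As $d+1\ge2$, $\log|w_1|$ has a bounded density, that is,

$$g(y)\le C/|y|.\tag{A.4}$$

(i) Put $b=w_2+\dots+w_N$, $\mathbf w'=(w_2,\dots,w_N)$ and $\chi_j=w_j^2/\|\mathbf w\|^2$. Suppose that $|\varphi|\le\delta\le1/2$. Then $|w_1|\le|b|+(|w_1|+\|\mathbf w'\|)/2$, and so

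$$\|\mathbf w\|\le4\sqrt N\|\mathbf w'\|,\qquad |w_1+b|\le4\sqrt N\delta\|\mathbf w'\|,\qquad|b|\le C\sqrt N .$$

By (A.4), $\chi_1g(w_1)\le C/\|\mathbf w'\|$. Therefore

$$E\{\chi_1\mathbf 1(|\varphi|\le\delta)\mid\mathbf w'\}\le C\sqrt N\,\delta\,\mathbf 1(|b|\le C\sqrt N).\tag{A.5}$$

Since $Ew_j=2^{-d-1}>0$, Hoeffding's inequality gives $\Pr(|b|\le C\sqrt N)\le Ce^{-cN}$. The first claim follows from $\sum_j\chi_j=1$. If $\zeta_1$ is fixed, note that $\sum_{j\ge2}\chi_j\ge1/(16N)$ on the event, and apply the analogue of (A.5) to each $j\ge2$.

(ii) By symmetry the left side equals $NyE\{\chi_1\psi(y\varphi,v)\}$. Condition on $\mathbf w'$ and the errors, and substitute $w_1=-b+z/y$. This gives

$$N\int\chi_1\,\psi(z/\|\mathbf w\|,v)\,g(-b+z/y)\,dz,$$

where $z$ ranges over a fixed bounded interval for large $y$.

Almost surely $-b$ is a Lebesgue point of $g$. The integral then tends to $N\chi_1\|\mathbf w\|g(-b)\int\psi(x,v)\,dx$, evaluated at $w_1=-b$. By (A.5), dominated convergence applies. Lebesgue measure on $\{\sum_jw_j=0\}$ is permutation invariant, so $N\chi_1$ may be replaced by one.

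The bound on the mass follows from (i). Finally, $K$ changes sign because $\int z^2K=0$. Hence $g>0$ almost everywhere near zero, and $\Lambda_2(\mathbb R)>0$.

(iii) We have $\dot\theta_1=(K'/K)(\zeta_1^1)-\dot b/b$. Thus $\Pr(|\dot\theta_1|\le\tau)\le C\tau$, which proves the first bound. It also proves the second when $\sqrt N\delta>1/2$.

Next, $\log|b|$ has density at most $CN^2$. Indeed, if $|b|\in[a,a(1+\eta)]$, then $|w_j|\ge a/N$ for some $j\ge2$. Given the other weights, $w_j$ lies in a set of length $2a\eta$ on which $g\le CN/a$.

The variable $\dot\theta_1$ does not involve $\zeta_1^0$. Integrating over that coordinate first and applying Hölder's inequality gives

$$\begin{aligned}
\Pr(|\theta_1|\le\eta,|\dot\theta_1|\le\tau)
&=\int_{-\eta}^{\eta}E\Big[\mathbf 1(|\dot\theta_1|\le\tau)\,g_0\Big(z+\log|b|-\sum_{l\ge1}\log|K(\zeta_1^l)|\Big)\Big]dz\\
&\le C\eta\,\tau^{1/3}N^{4/3}.
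\end{aligned}$$

If $|\varphi|\le\delta\le1/(2\sqrt N)$, the maximizing index satisfies

$$|\theta_j|\le2\sqrt N\delta.\tag{A.6}$$

A union bound over $j$ completes the proof. □

### A.3. Sparse windows

From now on take $\tau=h_2^{d/2}$. Let $\mathcal S_0$ consist of those $k\in\mathcal S$ that belong to $I$ or have a flat window.

Let $\mathcal F$ be generated by $I$ and the observations in $I$. Given $\mathcal F$, the $U_k$ with $k\notin I$ are independent with a nonrandom density $f_0=f\{1+O(h_1)\}$. Define the $\mathcal F$-measurable measure

$$\Pi(du)=nf_0(u)\,\mathbf 1(u\text{ is sparse, and its window is nonempty and not flat})\,du .$$

For distinct $k,k'\in\mathcal S$, write $k\sim k'$ if $\|U_k-U_{k'}\|_\infty\le2h_2$. Otherwise $\ell_k$ and $\ell_{k'}$ have disjoint supports.

**Lemma 2.**

*(i) $\max_{\mathcal S}\|\ell_k\|=O_p(M)$, $\sum_{\mathcal S}\|\ell_k\|\lesssim M$, and $\sum_{\mathcal S_0}\|\ell_k\|\lesssim n^{-c}M$.*

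*(ii) For $j\in\{2,3,4\}$ and $A\ge1$,*

$$\limsup_nE\Big\{\mathbf 1_{\mathcal G}\sum_{\mathcal S}|x_{nk}|^{-j}\mathbf 1(|x_{nk}|>A)\Big\}\le C/A.$$

*(iii) $\sum_{k\sim k'}\|\ell_k\|\|\ell_{k'}\|\lesssim n^{-c}M^2$.*

*Proof.* All expectations are restricted to $\mathcal G$. For $y\ge2$ we claim that

$$E\#\{k\in\mathcal S:\|\ell_k\|\ge y\}\le\frac{CM}y,\qquad E\#\{k\in\mathcal S_0:\|\ell_k\|\ge y\}\le\frac{n^{-c}M}y.\tag{A.7}$$

By (P) and Lemma 1(i), the indices $k\notin I$ contribute at most $Cy^{-1}nEe^{-c\lambda(U)}$. This is at most $CM/y$ by (A.1). By Lemma 1(iii) and (A.2), the flat ones contribute $\lesssim\tau^{1/3}M/y$. For $k\in I$, condition on unit $k$ and use the fixed-point version of Lemma 1(i). These indices contribute $\lesssim h_1M/y$. This proves (A.7).

In the same way $E|\mathcal S|\lesssim M$ and $E|\mathcal S_0|\le n^{-c}M$. Now (A.7) bounds the maximum. Integrating it over $2\le y\le n^2$ gives the rest of (i). Integrating it against $jy^{j-1}$ over $2\le y\le M/A$ gives (ii).

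For (iii), we first show that on $\mathcal G$, for every cube $Q$ of side $4h_2$ and every $y\ge1$,

$$\Pi(Q)\le n^{-c}M,\qquad\Pi\{u\in Q:\|\ell(u)\|\ge y\}\le n^{-c}M/y.\tag{A.8}$$

On the sparse set, $nf_0\le CL/(h_1h_2^d)$. Hence $\Pi(Q)\le CL/h_1$. By (A.2), this proves the first bound, and also the second for $y\le C\sqrt L$.

For larger $y$, consider a segment in $Q$ parallel to the first axis. It splits into $O(L)$ pieces on which all weights are polynomials of bounded degree. Thus each of the $O(L)$ functions $\theta_j$ has $O(L)$ intervals of monotonicity.

At a point counted in (A.8), (A.6) and non-flatness give a $j$ with $|\theta_j|\le C\sqrt L/y$ and $|\partial\theta_j/\partial u_1|>\tau/h_2$. On an interval of monotonicity, such points have measure at most $C\sqrt Lh_2/(\tau y)$. By Fubini's theorem their $\Pi$-measure is $\lesssim1/(h_1\tau y)\lesssim\tau M/y$. This proves (A.8).

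By (i), pairs involving $\mathcal S_0$ contribute $\lesssim n^{-c}M^2$ to (iii), and we may discard norms above $n^2$. By conditional independence and (A.8), the sum over the remaining pairs has conditional expectation given $\mathcal F$ at most

$$Cn^{-c}M\log n\int\|\ell(u)\|\,\mathbf 1\{\|\ell(u)\|\le n^2\}\,\Pi(du).$$

The last integral has expectation $\lesssim M$, as in (i). Markov's inequality proves (iii). □

**Lemma 3.** *For every bounded continuous $\psi\ge0$ that is zero for large $|x|$,*

$$E\Big[\exp\Big\{-\sum_{\mathcal S\setminus\mathcal S_0}\psi(x_{nk},v_{nk})\Big\}\,\Big|\,\mathcal F\Big]\to\exp\Big\{-\iint(1-e^{-\psi})\,dx\,\Lambda(dv)\Big\}$$

*in probability.*

*Proof.* Put $\bar\psi=1-e^{-\psi}$, and suppose it vanishes for $|x|>A$. The left side equals $(1-H/n)^{n-|I|}$, where

$$H=\int\bar\psi\{M\varphi(u),v(u)\}\,\Pi(du).$$

Since $|I|/n\to0$ in probability, it suffices to show that $H\to\iint\bar\psi\,dx\,d\Lambda$ in probability.

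*Mean.* By (A.1),

$$\frac nM\,E\frac{e^{-\lambda(U)}\lambda(U)^N}{N!}\to\int_0^\infty\frac{e^{-y}y^N}{N!}\,\alpha y^{\alpha-1}dy=\frac{\alpha\Gamma(N+\alpha)}{N!},$$

and restricting to sparse $U$ does not change this limit. Combine it with (P) and Lemma 1(ii) for each fixed $N$. Windows with one unit contribute nothing once $M>A$. Windows with $N>N_0$ contribute $O(e^{-cN_0})$ by Lemma 1(i) and (A.1). Flat windows contribute $\lesssim\tau^{1/3}$ by Lemma 1(iii). Hence $EH$ has the required limit.

*Variance.* Let $H_i$ be $H$ computed without unit $i$. The Efron–Stein inequality gives ${\rm var}\,H\le\sum_iE(H-H_i)^2$. Put

$$P_i=\mathbf 1(i\in I)\,\Pi\{u:\|u-U_i\|_\infty\le h_2,\ \|\ell(u)\|\ge M/A\}.$$

Define $P_i'$ in the same way, with $\Pi$ and $\ell$ computed without unit $i$. Then $|H-H_i|\le P_i+P_i'$, and on $\mathcal G$ both terms are $O(n^{-c})$ by (A.8).

As in (A.7), $E\,\Pi\{\|\ell\|\ge M/A\}=O(1)$. On $\mathcal G$, each sparse window contains at most $CL$ units, so $\sum_iEP_i\le CL$. Unit $i$ falls in a given sparse window with probability at most $CL/n$, independently of the other units, so $\sum_iEP_i'\le CL$. Therefore ${\rm var}\,H=O(Ln^{-c})\to0$. □

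### A.4. Dense and empty windows

Let $W_i^0=K\{(T_i-t)/h_1\}/\{nh_1f_T(t\mid U_i)\}$, and let $J^0$ be the vector with entries $W_i^0\varepsilon_i$.

**Lemma 4.**

*(i) $\|n^{-1}\sum_{\mathcal D}\ell_k-W^0\|=o_p(s_n)$. The vector with entries $n^{-1}\sum_{k\in\mathcal D}\ell_{ik}(Y_i-\hat m_k)$ is within $o_p(s_n)$ of $J^0$.*

*(ii) $n^{-1}\sum_{\mathcal D}\beta_k=h_1^r\mathcal B(t)+o_p(s_n)+O_p(n^{-c}M/n)$.*

*(iii) $\sum_{\mathcal E}|\beta_k|+\|\sum_{\mathcal E}|\ell_k|\,\|\lesssim n^{-c}M$, with absolute values taken entrywise.*

*Proof.* Put $\Delta(u)=\sum_iw_i(u)$. Its mean is $\bar\Delta(u)=2^{-d-1}\lambda(u)\{1+o(1)\}$ on $\Omega$. Apply Bernstein's inequality conditionally on unit $k$. With probability tending to one, every dense window has at most $2\lambda(U_k)$ units, and

$$\Big|\frac{\Delta(U_k)}{\bar\Delta(U_k)}-1\Big|\le C\Big\{\frac{\log n}{\lambda(U_k)}\Big\}^{1/2},\qquad|\ell_{ik}|\le\frac C{\lambda(U_k)}.\tag{A.9}$$

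(i) Suppose that $i\in I$ lies in a dense window, so that $nh_2^df(U_i)\ge cL/h_1$. Bernstein's inequality shows that at most $Cnh_2^df(U_i)$ of the $U_k$ lie within $h_2$ of $U_i$, and that

$$\sum_k\prod_{l=1}^dK\{(U_{il}-U_{kl})/h_2\}=nh_2^df(U_i)\{1+o(1)\}.$$

With (A.9), we obtain, uniformly in $i\in I$,

$$\sum_{k\in\mathcal D}|\ell_{ik}|\le C/h_1.\tag{A.10}$$

We also obtain $\sum_{k\in\mathcal D}\ell_{ik}=nW_i^0+o(1/h_1)$ whenever $\lambda(U_i)>2L$. Only $o_p(nh_1)$ units of $I$ fail this last inequality, which proves the first claim.

For $i$ in the window of $k\in\mathcal D$, the conditional second moment of $Y_i-\hat m_k-\varepsilon_i$ given the design is at most $n^{-c}+C/L$. Minkowski's inequality and (A.10) give the second claim.

(ii) For dense $u$, put

$$\bar\beta(u)=\frac{E[w_1(u)\{m(T_1,U_1)-m(t,u)\}]}{Ew_1(u)},\qquad 
\eta_i(u)=\frac{w_i(u)\{m(T_i,U_i)-m(t,u)-\bar\beta(u)\}}{\bar\Delta(u)},$$

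and set $\eta_i=0$ elsewhere. Then $E\eta_i(u)=0$, and Bernstein's inequality gives $\sum_i\eta_i(U_k)\lesssim h\lambda(U_k)^{-1/2}$. By (A.9),

$$\beta_k-\bar\beta(U_k)-\sum_{i\ne k}\eta_i(U_k)\lesssim h/\lambda(U_k).$$

By (A.2), these remainders sum to $\lesssim hM$.

The statistic $n^{-1}\sum_{i\ne k}\eta_i(U_k)$ has mean zero. Its variance is at most

$$CnE\big[E\{\eta_1(U_2)\mid T_1,U_1\}^2\big]+CE\eta_1(U_2)^2\lesssim\frac{h^2}{nh_1},$$

because the inner conditional mean is $\lesssim h\mathbf 1(1\in I)/(nh_1)$ and $E\eta_1(u)^2\lesssim h^2/n$. So the statistic is $o_p(s_n)$.

Taylor's formula and C2 give $\bar\beta(u)-h_1^rb_1(u)-h_2^rb_2(u)\lesssim h^{r+1}$, where $Eb_1(U)=\mathcal B(t)$. Both $b_j$ are bounded by a power of $1+|\log f|$, which has all moments by Assumption 2. The law of large numbers and C3 now give (ii).

(iii) We have $|\mathcal E|\lesssim M$. The expected number of sparse $k$ with no unit of $I$ within distance $h_2^{1/2}$ is at most $nE\exp\{-ch_2^{-d/2}\lambda(U)\}$. By (A.1) this is $O(n^{-c}M)$, and each such $k$ contributes $\lesssim1$ to both sums.

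For every other $k$, $\beta_k\lesssim h_1+h_2^{1/2}$. By Chernoff's bound, the number of such $k$ using any one unit is $\lesssim nh_2^{d/2}/\nu\lesssim h_2^{d/2}M$. The corresponding part of $\sum|\ell_k|$ thus has $\ell^1$-norm $\lesssim M$ and largest entry $\lesssim h_2^{d/2}M$. This proves (iii). □

### A.5. Proof of Theorem 1

Define

$$Z_n'=s_n^{-1}\sum_iW_i^0\varepsilon_i,\qquad(\xi_{1n}',\xi_{2n}',\xi_{3n}')=\sum_{k\in\mathcal S}\Big(\frac{v_{nk}}{x_{nk}},\frac{v_{nk}^2}{x_{nk}^4},\frac{v_{nk}}{x_{nk}^3}\Big).$$

*Joint convergence.* The variable $Z_n'$ is $\mathcal F$-measurable and asymptotically standard normal by Lyapunov's theorem. By Lemma 2(i), $\min_{\mathcal S_0}|x_{nk}|\to\infty$ in probability. Lemma 3 therefore shows that $Z_n'$ and the point process $\{(x_{nk},v_{nk}):k\in\mathcal S\}$ converge jointly to $Z$ and an independent Poisson process with intensity $dx\,\Lambda(dv)$.

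For fixed $A$, the limit has finitely many points with $|x|\le A$ and none with $x\in\{0,\pm A\}$. Hence the three sums restricted to $|x_{nk}|\le A$ converge jointly with $Z_n'$.

To control the remaining terms, condition on the design. Since $E(v_{nk}^2\mid\text{design})=\sigma^2$, Lemma 2(ii) makes the tails of $\xi_{2n}'$ and $\xi_{3n}'$ negligible as $n\to\infty$ and then $A\to\infty$. The tail of $\xi_{1n}'$ has conditional mean zero and conditional variance at most

$$\sigma^2\sum_{\mathcal S}x_{nk}^{-2}\mathbf 1(|x_{nk}|>A)+\frac{\sigma^2}{M^2}\sum_{k\sim k'}\|\ell_k\|\|\ell_{k'}\|.$$

This is negligible by Lemma 2(ii)–(iii). Hence $(Z_n',\xi_{1n}',\xi_{2n}',\xi_{3n}')\rightsquigarrow(Z,\xi_1,\xi_2,\xi_3)$.

*The estimator.* We have $n^{-1}\sum_km(t,U_k)-\mu(t)=O_p(n^{-1/2})=o_p(s_n)$. By (A.3) and Lemma 2(i), $\sum_{\mathcal S}|\beta_k|\lesssim hM$. With Lemma 4, this gives

$$\begin{aligned}
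\hat\mu(t)-\mu(t)-h_1^r\mathcal B(t)&=\sum_iW_i\varepsilon_i+o_p(s_n+M/n)\\
&=s_nZ_n'+(M/n)\xi_{1n}'+o_p(s_n+M/n).
\end{aligned}\tag{A.11}$$

*The variance estimate.* The vector with entries $\hat m_i-\hat\mu(t)$ has norm $\lesssim n^{1/2}+M$. Empty windows contribute zero to the sum over $k$ in (1). For $k\in\mathcal S$ and $i$ in its window,

$$Y_i-\hat m_k+R_k\lesssim1+h\|\ell_k\|.\tag{A.12}$$

Also $\sum_{\mathcal S}\|\ell_k\|(1+h\|\ell_k\|)\lesssim M+hM^2$. Lemma 4(i) thus yields, in Euclidean norm,

$$\hat D/n=J^0-J^1+o_p(s_n+M^2/n),\qquad J^1=n^{-1}\sum_{\mathcal S}R_k\ell_k .$$

The law of large numbers gives $\|J^0\|^2=s_n^2\{1+o_p(1)\}$. Since $\max_{\mathcal S}|R_k|\lesssim M$, Lemma 2(iii) gives

$$\|J^1\|^2=(M^2/n)^2\{\xi_{2n}'+o_p(1)\}.$$

Finally,

$$|\langle J^0,J^1\rangle|\le\|J^0\|_\infty\|J^1\|_1\lesssim(nh_1)^{-1}M^2/n,$$

which is $o_p(s_nM^2/n)$. This proves the expansion of $\widehat{\rm var}$.

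*The bias estimate.* In (2), an empty window contributes zero. A dense window contributes $\lesssim1/\lambda(U_k)$, and these terms sum to $\lesssim M$. By (A.12), a window with $k\in\mathcal S$ contributes $\|\ell_k\|^2R_k$, up to an error $\lesssim\|\ell_k\|^2+h\|\ell_k\|^3$. These errors sum to $\lesssim M^2+hM^3$. Thus

$$\widehat{\rm bias}=c_n(M^3/n)\{\xi_{3n}'+o_p(1)\}.$$

Absorbing the remainders into the primed variables proves the theorem. □

### A.6. Proofs of Corollaries 1 and 2

For Corollary 1, pass to subsequences along which $M/(ns_n)$ and $M^2/(ns_n)$ converge in $[0,\infty]$, and apply Theorem 1. The claims follow because $Z+a\xi_1$ is not normal for $a>0$, $\xi_2>0$ almost surely, and $\xi_3$ is symmetric without atoms. We also use $M\to\infty$ and $h_1^r=O(s_n)$.

For Corollary 2, we have $s_n\asymp n^{-r/(2r+1)}$, and C3 forces $h_2=o(h_1)$. Hence

$$M/n=\nu^{-\alpha+o(1)}\ge n^{-\alpha(2r-d)/(2r+1)+o(1)}.$$

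If $2r>d$, the choice $h_2=h_1/\log n$ satisfies C3 and gives equality. Now apply Corollary 1(a). □

### A.7. Proof of Theorem 2

(a) Let a superscript $-i$ denote deletion of unit $i$. Then

$$(n-1)\{\hat\mu(t)-\hat\mu^{-i}(t)\}=\hat m_i-\hat\mu(t)+\sum_{k\ne i}(\hat m_k-\hat m_k^{-i}).$$

For dense $k$, the summand is $\ell_{ik}(Y_i-\hat m_k)/(1-\ell_{ik})$, where $|\ell_{ik}|\le C/L$. By (A.10) and the proof of Lemma 4(i), these terms form the vector $nJ^0+o_p(ns_n)$.

For sparse $k$, at most $CL$ deletions matter. Each changes $\hat m_k$ by $\lesssim\|\ell_k\|+\|\ell_k^{-i}\|$. Lemma 1(i) also applies to a window with one unit removed. The argument for Lemma 2(i) therefore bounds the sum of these changes, over all $i$ and sparse $k$, by $\lesssim M$.

Hence the vector of differences $\hat\mu(t)-\hat\mu^{-i}(t)$ is $J^0+o_p(s_n)$. Centering $J^0$ changes it by $O_p(n^{-1/2}s_n)$ in norm, and (a) follows.

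(b) By (A.9), the dense weights are unchanged. Every other weight vector now has $\ell^1$-norm $\lesssim1$ and sums to one. It is supported on the window or on the nearest unit. The proof of Lemma 4(iii) therefore applies with $\mathcal S\cup\mathcal E$ in place of $\mathcal E$.

All fitted values are now $\lesssim1$. So these windows contribute $O_p(n^{-c}M/n)=o_p(s_n)$ both to the estimation error and to $\hat D/n$. Lemma 4(i)–(ii) completes the proof.

(c) Lemmas 2 and 4 give, as in the calculation of $\|J^0-J^1\|^2$,

$$\|W\|^2=\frac{s_n^2}{\sigma^2}+\frac{M^2}{n^2}\sum_{\mathcal S}x_{nk}^{-2}+o_p\Big(s_n^2+\frac{M^2}{n^2}\Big).$$

By Lemma 3, $\min_{\mathcal S}|x_{nk}|=O_p(1)$. Thus the first remainder in (A.11) is $o_p(\|W\|)$.

For a unit vector $a$, let $\Psi_a$ be the distribution function of $\sum_ia_i\varepsilon_i$. These functions are uniformly equicontinuous. To see this for intervals of length $\eta$, condition on all errors but one if $\max|a_i|\ge\eta^{1/2}$, and use the Berry–Esseen bound otherwise.

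As in Bickel and Freedman [2], couple each $\varepsilon_i^*$ optimally with an independent copy of $\varepsilon$. Both have mean zero. Hence the 2-Wasserstein distance between $\Psi_a$ and the law of $\sum_ia_i\varepsilon_i^*$ is at most that between $\hat F$ and the law of $\varepsilon$. By equicontinuity, the two distribution functions differ by $o_p(1)$ uniformly.

Taking $a=W/\|W\|$, we conclude that

$$\Psi^*\{\hat\mu(t)-\mu(t)-h_1^r\mathcal B(t)\}=\Psi_a\Big(\sum_ia_i\varepsilon_i\Big)+o_p(1).$$

Given the design, the first term on the right is exactly uniform. □

### A.8. Proof of Proposition 1

(a) After an affine change of variables, $U$ is standard normal. Let $\rho_y$ be the radius at which $f=y$. The set $\{ff_T\le y\}$ contains all points of radius above $\rho_y+C/\rho_y$ and none of radius below $\rho_y-C/\rho_y$. Between these radii, $f_T$ is constant along each ray up to a factor $1+o(1)$. Integration in polar coordinates gives

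$$G(y)\sim y\,\rho_y^{d-2}\int_{\mathbb S^{d-1}}\frac{d\omega}{f_T(t\mid\rho_y\omega)}.$$

Since $\rho_y^2\sim2\log(1/y)$ and $\rho_{ay}-\rho_y\to0$ for fixed $a>0$, both claims follow.

(b) Along each ray, $f$ is asymptotically a constant multiple of $\|u\|^{-q-d}$. Substitute $u=y^{-1/(q+d)}z$ in the integral defining $G$. By dominated convergence, $y^{-q/(q+d)}G(y)$ has a finite positive limit.

(c) By conditioning, it suffices to treat deterministic $B_n=B_0+O(n^{-1/2})$. Put $U'=B_n^\top X$. Then $U=A_nU'+V_n$, where $A_n=I_d+O(n^{-1/2})$, and $V_n$ is Gaussian, independent of $U'$, with $E\|V_n\|^2=O(1/n)$. The conditional density of $T$ given $U'=u$ is $Ef_T(\cdot\mid A_nu+V_n)$.

Thus C2 holds for $(T,U')$ uniformly in $n$, and the bias and variance constants converge to those for $(T,U)$. For doses near $t$ and $\|u\|\le C(\log n)^{1/2}$, the two joint densities differ by a factor $1+O(n^{-c})$. Hence (A.1) holds with the same $M$, apart from an event of probability $o(1/n)$ for each unit. Lemmas 2–4 therefore apply to $U'$.

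Finally, $m(s,U_i)-m(s,U_i')\lesssim n^{-1/2}$ for $s$ near $t$, and these differences are functions of the design. They add $\lesssim n^{-1/2}\|\ell_k\|_1$ to $\beta_k$, and so $\lesssim n^{-1/2}$, which is $o(s_n)$, to the estimator. In (A.3) and (A.12) they replace $h$ by $h+n^{-1/2}$. The proof of Theorem 1 is otherwise unchanged. □
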